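# Leader-Follower MDP Models with Many Followers and Few Aggregate States – Checksums, Mass-Action Dynamics and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *Leader-Follower Markov Decision Process* (LF-MDP) with $n$ substitutable followers, each having $k$ states, reduces to a model with $\Theta(n^{k-1})$ states. Sabbadin and Viet proposed to aggregate these states further, without a performance guarantee. We ask how many aggregate states an $\varepsilon$-equilibrium needs when the partition can be chosen freely. We give three answers. First, a bounded number of intervals is not enough for a deterministic leader, even when $k=2$ and the transition probabilities are constant. Second, a number of aggregate states *independent of $n$* is nevertheless enough whenever the dynamics is *log-continuous*. This class includes fixed transition graphs and mass-action epidemics, and no monotonicity, uniqueness or noise assumption is required. The partition uses a *checksum* of the counts, which acts as a public lottery. Third, the result fails for Lipschitz dynamics with thresholds. We build such a model in which every partition needs $\Omega(n^{(k-5)/2})$ classes, even if the leader randomizes. The positive results apply to the animal disease control model for which aggregation was proposed.

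## 1 Introduction

In the LF-MDP framework [15], a leader modifies the rewards of followers who play a stochastic game, and only the followers act on the state. Sabbadin and Viet [11] observed that when followers are substitutable, it is enough to record how many of them are in each state. To handle large populations, they also cut each count into $K$ intervals and used one decision rule per resulting *aggregate state*. They evaluated this approximation experimentally.

This raises a question which precedes the choice of an algorithm: **does an approximate equilibrium with few aggregate states exist at all?** In a single-agent MDP it does, since states can be grouped by their optimal action. In a game, followers may have to randomize, and their future values can jump even when the data are smooth. To keep the population on such a jump, they must tune their probabilities with precision $1/\sqrt n$, and the right probabilities change from state to state.

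The answer turns out to depend on the form of the transition probabilities. Three forms are common:

- **Fixed transition graph:** each transition is either impossible, or has a probability that is positive and continuous in the state of the population. Deterministic transitions and absorbing states are allowed.
- **Mass action:** the probability of infection is proportional to the fraction of infected herds, and vanishes with it.
- **Thresholds:** a transition becomes possible only when some fraction of the population exceeds a given level.

After presenting the model in Section 2, we show in Section 3 that aggregation by intervals can fail. Section 4 contains our main result, Proposition 3: for a class of dynamics containing the first two forms, one finite list of decision rules supports an $\varepsilon$-equilibrium for every $n$. In Section 5 we show that the third form can force about the square root of the number of reduced states, and we discuss earlier work. Section 6 returns to the case study of [11].

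## 2 The LF-MDP model with substitutable followers

### 2.1 Counts, transitions and rewards

We use the product model of [11, Example 1], with data that depend on proportions and may depend on time. Each follower has a state in $\{1,\dots,k\}$. The action sets $A^L$ and $A^F$ are finite, and the horizon is $H$. A *reduced state* is a vector of counts $c\in\mathbb N^k$ with sum $n$. We write $x(c)=c/n$, and $e_h$ for the unit vectors.

At time $t$, the leader announces $b\in A^L$. A follower in state $h$ who then plays $a\in A^F$ receives $r^F_t(h,x,b,a)$, where $x=x(c)$. It moves to $j$ with probability $p_t(j|h,x,a)$, independently of the others. The leader receives the average of $r^L_t(h,x,b,a)$ over the followers. Rewards lie in $[-1,1]$ and are continuous in $x$. A *model* consists of these data, and defines one LF-MDP for each $n$.

A *followers' rule* $\pi=(\pi_h)_{h\le k}$ gives a distribution over $A^F$ for each state. It induces the stochastic matrix
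$$P_t(x,\pi)_{hj}=\sum_a\pi_h(a)\,p_t(j|h,x,a).$$
For a stochastic matrix $P$, let $Tf(c,P)=E f(D)$, where $D$ is the count obtained when the followers of $c$ move independently according to $P$.

### 2.2 Policies and approximate equilibria

As in [11], policies are Markovian and substitutable. For each $(t,c)$, a joint policy specifies a *decision rule*: a distribution over $A^L$, and a followers' rule $\pi^b$ for every $b$.

**Definition 1 ($\varepsilon$-equilibrium)** *A joint policy is an $\varepsilon$-equilibrium if, from every time and state, the leader cannot gain more than $\varepsilon$ by changing its policy, and no single follower can do so after any leader action.*

For $\varepsilon=0$, this is the notion computed by backward induction in [11, Section 2.2]. We do not use the *followers abstraction* of [11], in which all followers in one state deviate together. Throughout, $0<\varepsilon\le1$.

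Let $V_t(0,c)$ be the value of a joint policy to the leader, and $V_t(h,c)$ its value to a follower in state $h$, with $V_{H+1}=0$. With $x=x(c)$ and $P=P_t(x,\pi)$, the *stage payoffs* are
$$q_t(c,b,\pi;h,a)=r_t^F(h,x,b,a)+\sum_jp_t(j|h,x,a)\;T[V_{t+1}(j,\cdot+e_j)](c-e_h,P),\tag{1}$$
$$q_t(c,b,\pi;0)=\sum_{h,a}x_h\pi_h(a)\,r_t^L(h,x,b,a)+T[V_{t+1}(0,\cdot)](c,P).\tag{2}$$
They lie in $[-H,H]$. When $c_h=0$, we set (1) and $V_t(h,c)$ to zero.

The *regret* of a follower is $\max_aq_t(c,b,\pi;h,a)-\sum_a\pi_h(a)q_t(c,b,\pi;h,a)$. The regret of the leader is $\max_bq_t(c,b,\pi^b;0)-V_t(0,c)$. For $0\le\gamma\le1$, let $\Pi_\gamma$ be the set of followers' rules whose probabilities are all at least $\gamma/(2H|A^F|)$.

**Proposition 1** *(i) In an $\varepsilon$-equilibrium, all regrets are at most $\varepsilon$. If all regrets are at most $\varepsilon/H$, the policy is an $\varepsilon$-equilibrium.*

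*(ii) For any stage payoffs in $[-H,H]$ that are continuous in $\pi$, some $\pi\in\Pi_\gamma$ gives every follower regret at most $\gamma$.*

**Proof:** (i) A regret is the gain of a one-step deviation. Conversely, by backward induction, a best response from time $t$ gains at most $(H+1-t)\varepsilon/H$. (ii) Apply Kakutani's theorem to best responses within $\Pi_\gamma$. At a fixed point, suboptimal actions have total probability at most $\gamma/(2H)$. □

### 2.3 The number of aggregate states

**Definition 2 (Aggregation number)** *An aggregation is a partition of the reduced states for each time step. It supports a joint policy if the decision rule is constant on every class. $N(n,\varepsilon)$ is the least $N$ such that some aggregation with at most $N$ classes per time step supports an $\varepsilon$-equilibrium with $n$ followers.*

Thus $N(n,\varepsilon)$ bounds from below the size of any aggregate model whose solution is an $\varepsilon$-equilibrium of the original one. In asymptotic statements, the model and $\varepsilon$ are fixed and $n\to\infty$.

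## 3 Aggregation by intervals

Solving the aggregate model of [11] returns a deterministic leader policy that is constant on intervals. This form alone can exclude every approximate equilibrium.

**Example 1** *States and actions are in $\{0,1\}$, $H=2$, and $p_1(1|h,a)=(1+5h+3a)/10$. At time 1 there are no rewards. At time 2, the leader receives $b(x_1-\frac12)$ and a follower receives $h(1-2b)$.*

**Proposition 2** *In Example 1, suppose that partitions of the values of $c_1$ into at most $K$ intervals support a $\frac1{20}$-equilibrium with a deterministic leader. Then $K=\Omega(n^{1/4})$. For the equal intervals of [11], $K=\Omega(\sqrt n)$.*

**Proof:** Let $b(z)$ be the leader's action at time 2 when $c_1=z$. It is 0 for $z<0.45n$ and 1 for $z>0.55n$, and it switches fewer than $K$ times.

At time 1, fix a leader action and a count $c_1\in[0.45n,0.55n]$. Let $\mu$ be the expected next count. We claim that $\mu$ is within $3\sqrt n$ of a switch.

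Suppose not. The advantage of action 1 over action 0 is $0.3\,E[1-2b(1+Z)]$, where $Z$ counts the other followers who move to state 1. By Chebyshev's inequality, $1+Z$ is within $3\sqrt n$ of $\mu$ with probability at least $15/16$. The advantage therefore exceeds $1/4$ in absolute value, and the worse action has probability at most $1/5$. If $b=0$ near $\mu$, then $\mu/n\ge0.1+0.225+0.24>0.56$. If $b=1$ near $\mu$, then $\mu/n\le0.1+0.275+0.06<0.44$. Both cases contradict the form of $b$.

On one class at time 1, $\mu$ is affine in $c_1$ with slope in $[0.2,0.8]$. Each pair of a class and a switch thus accounts for $O(\sqrt n)$ values of $c_1$. Hence $K^2=\Omega(\sqrt n)$.

With equal intervals, every switch is within 1 of a multiple of $n/K$. If $n/K>10\sqrt n$, then $\mu$ stays near a single such multiple on each class. So each class contains $O(\sqrt n)$ of the counts considered, which gives $K=\Omega(\sqrt n)$. □

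## 4 Exploiting the dynamics to bound the number of aggregate states

### 4.1 Log-continuous dynamics

**Definition 3 (Log-continuity)** *A function $g\ge0$ on the simplex is log-continuous if for every $\delta>0$ there is $\delta'>0$ such that*
$$|x_i-y_i|\le\delta'y_i\ \text{ for all } i\quad\Longrightarrow\quad|g(x)-g(y)|\le\delta\,g(y).$$
*The dynamics is log-continuous if every function $p_t(j|h,\cdot,a)$ is.*

**Example 2** *The zero function, positive continuous functions and the coordinates $x_i$ are log-continuous. So are sums and products of log-continuous functions. This covers all fixed transition graphs. It also covers mass action: for $0\le\beta\le1$, both $\beta x_i$ and $1-\beta x_i=(1-\beta)x_i+\sum_{j\ne i}x_j$ are log-continuous. The threshold $(x_i-\frac12)_+$ is not.*

**Proposition 3 (Bounded aggregation)** *If the dynamics is log-continuous, then $\sup_nN(n,\varepsilon)<\infty$ for every $\varepsilon>0$. More precisely, there is a finite list of decision rules, each with a deterministic leader action, such that for every $n\ge1$ some $\varepsilon$-equilibrium uses only rules from this list.*

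The aggregate state will be a rounded table of stage payoffs. Ordinary rounding would create the jumps exploited in Section 3. We therefore shift the rounding thresholds by an amount read from the *checksum*
$$\chi(c)=\sum_hh\,c_h .$$
When trembling followers can move the future counts by a large amount, they also randomize the future checksum, and this averages out the jumps.

The difficulty is that the dynamics need not supply fresh noise at each step. Noise may be carried through deterministic transitions, may disappear when states merge, or may involve only a few followers. The next definition keeps track of it.

### 4.2 Twin populations and tame functions

We consider sequences indexed by $\nu\to\infty$ and omit the index. The population size may vary arbitrarily with $\nu$. "Whp" means with probability tending to 1. For random $X$ and deterministic $y\ge0$, we write $X\approx y$ if $|X-y|\le\delta y$ whp for every $\delta>0$. For vectors and matrices this is meant entrywise. We allow $c=0$, and fix $x(0)$ arbitrarily.

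**Definition 4 (Twins, tameness)** *Let $m\ge1$ be an integer. A sequence of pairs $(C,C')$ of random counts is a sequence of $m$-twins if there are deterministic counts $\bar c$ and a fixed subgroup $\Lambda\subseteq\mathbb Z^k$ such that:*

- *(T0) $\Lambda$ is generated by a possibly empty set of vectors $e_i-e_j$ with $\bar c_i,\bar c_j\to\infty$.*
- *(T1) $C\approx\bar c$ and $C'\approx\bar c$.*
- *(T2) For every integer $s\ge0$, $C'-C\in m^s\Lambda$ whp.*
- *(T3) For every integer $M\ge1$ and every $v\in\Lambda$, the total variation distance between the laws of $C$ and $C+v$ modulo $M\Lambda$ tends to 0.*

*A bounded function $f$ on $\mathbb N^k$ is $m$-tame if $E|f(C)-f(C')|\to0$ for all $m$-twins.*

Twins thus differ only in directions in which they are noisy. We will use the following direct consequences of the definition.

- An $m$-tame function is $m'$-tame for every multiple $m'$ of $m$.
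- Sums and products of $m$-tame functions are $m$-tame. So is any function of finitely many integer-valued $m$-tame functions.
- If $g$ is continuous, or bounded and log-continuous, then $g(x(c))$ is 1-tame, because $x(C)\approx x(\bar c)$ and $x(C')\approx x(\bar c)$.
- Adding $e_j$ to both twins gives twins. So does subtracting $e_h$ when $\bar c_h\ge1$, after a modification on an event of vanishing probability.

### 4.3 Transitions preserve tameness

For a probability vector $(p_j)$ and complex numbers $\omega_j$ of modulus 1, we have
$$\Big|\sum_jp_j\omega_j\Big|^2=1-\sum_{i<j}p_ip_j|\omega_i-\omega_j|^2.\tag{3}$$

**Proposition 4** *Let $(C,C')$ be $m$-twins. Let $P,P'$ be random stochastic matrices on the same probability space, with $P\approx\bar P$ and $P'\approx\bar P$ for deterministic stochastic matrices $\bar P$. If $f$ is $m$-tame, then $E|Tf(C,P)-Tf(C',P')|\to0$.*

**Proof:** It is enough to prove the claim along a further subsequence of any subsequence. So we assume that $\bar P$ converges, that each $\bar c_h$ is constant or tends to infinity, and that each $\bar c_h\bar P_{hj}$ has a limit in $[0,\infty]$.

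Call $h$ *large* if $\bar c_h\to\infty$. Call the edge $(h,j)$ *heavy* if $\bar c_h\bar P_{hj}\to\infty$, and *light* otherwise. For each large $h$, fix a successor $h^+$ with $\lim\bar P_{hh^+}>0$. Define a linear map by $\varphi(e_h)=e_{h^+}$ for large $h$, and $\varphi(e_h)=0$ otherwise.

Let the population $C$ move according to $P$, and let $F_{hj}$ be the number of followers using edge $(h,j)$. Let $Y$ be the vector of flows on light edges. Let $R$ be the vector of flows on heavy edges other than the $(h,h^+)$. The next count is
$$D=\varphi(C)+\sum_{h,j}F_{hj}\big(e_j-\varphi(e_h)\big)=\varphi(C)+\psi_1(Y)+\psi_2(R),\tag{4}$$
where $\psi_1,\psi_2$ are fixed integer linear maps. The image $\Lambda_0$ of $\psi_2$ is generated by the vectors $e_j-e_{h^+}$ with $(h,j)$ heavy. Define $D',Y',R'$ in the same way from $(C',P')$.

*Step 1: limit law of the flows.* Fix $M$, and suppose first that $C\approx\bar c$ and $P\approx\bar P$ are deterministic. Flows out of different states are independent. Out of a state that is not large, they converge to a multinomial law. The light flows out of a large state converge to independent Poisson laws. So $Y$ converges in law to some $Y^*$, whose law depends only on the limits fixed above.

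Given a value of $Y$, the remaining followers of a large state $h$ choose independently among its heavy edges. Every nontrivial Fourier coefficient of $R\bmod M$ therefore contains a factor $(\sum_jp_j\omega_j)^{n_h}$ for some large $h$. Here $n_h\approx\bar c_h$, $p_j\ge P_{hj}$, the $\omega_j$ are $M$-th roots of unity, $\omega_{h^+}=1$, and $\omega_j\ne1$ for some heavy edge $(h,j)$. By (3), this factor has modulus at most $\exp(-\Omega(\bar c_h\bar P_{hj}))$, which tends to 0.

Hence $(Y,R\bmod M)$ converges in total variation to $(Y^*,U)$, where $U$ is uniform and independent of $Y^*$. This holds for all such deterministic sequences. For random $(C,P)$, the conditional total variation distance therefore tends to 0 in probability. The same is true for $(C',P')$.

*Step 2: coupling.* The conclusion of Step 1 remains true for $M=M_\nu$, if $M_\nu$ runs through the factorials and tends to infinity slowly enough. Draw $(Y^*,U)$ independently of $(C,C',P,P')$. By maximal coupling, we can then draw both systems of flows, with their correct conditional laws given $(C,C',P,P')$, so that whp
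$$Y=Y'=Y^*\qquad\text{and}\qquad R\equiv R'\equiv U\pmod{M_\nu}.$$

*Step 3: the next counts are twins.* Condition on an event $Y^*=y$ of positive probability. This probability does not depend on $\nu$, so statements that hold whp are preserved. The law of $(C,C',U)$ is unchanged. We check that $(D,D')$ are $m$-twins for the group $\Lambda'=\varphi(\Lambda)+\Lambda_0$.

If a heavy edge enters $j$, put $\bar d_j=\lceil\sum_h\bar c_h\bar P_{hj}\rceil$. Then $\bar d_j\to\infty$, and Chebyshev's inequality gives $D_j\approx\bar d_j$ and $D'_j\approx\bar d_j$. Otherwise put $\bar d_j=\sum_hy_{hj}$, so that $D_j=D'_j=\bar d_j$ whp. This proves (T1). It also proves (T0), since $\Lambda'$ is generated by vectors $e_i-e_j$ such that heavy edges enter $i$ and $j$.

By (4), $D'-D\in\varphi(C'-C)+M_\nu\Lambda_0$ whp. This proves (T2).

Finally, for fixed $M$, we have whp
$$D\equiv\varphi(C)+\psi_1(y)+\psi_2(U)\pmod{M\Lambda'},$$
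with $C$ and $U$ independent. The law of the right-hand side is invariant under shifts in $\Lambda_0$ once $M$ divides $M_\nu$. It is asymptotically invariant under shifts in $\varphi(\Lambda)$, by (T3) for $C$. This proves (T3).

It follows that $E[\,|f(D)-f(D')|\mid Y^*=y]\to0$ for each $y$. By dominated convergence,
$$E|Tf(C,P)-Tf(C',P')|\le E|f(D)-f(D')|\to0.\qquad\square$$

### 4.4 Rounding with a checksum preserves tameness

For a prime $\ell$, write $\chi(c)=\sum_{i\ge0}d_i\ell^i$ in base $\ell$ and reverse the digits, as in van der Corput's sequence:
$$u_\ell(c)=\sum_{i\ge0}d_i\,\ell^{-i-1}\in[0,1).$$
If $Q$ is a power of $\ell$, the residue of $\chi(c)$ modulo $Q$ determines which interval $[i/Q,(i+1)/Q)$ contains $u_\ell(c)$. Different residues give different intervals.

**Proposition 5** *Let $f$ be $m$-tame, and let $\ell>k$ be a prime that does not divide $m$. Then $\lfloor f+u_\ell\rfloor$ is $m\ell$-tame.*

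**Proof:** Let $(C,C')$ be $m\ell$-twins. If $\Lambda=\{0\}$, then $C=C'$ whp and we are done. Otherwise, take $v=e_i-e_j\in\Lambda$ with $i\ne j$.

Fix a power $Q$ of $\ell$. By (T2) and the tameness of $f$, the values of $f+u_\ell$ at $C$ and $C'$ differ by at most $2/Q$ whp. Their integer parts can then differ only if $C$ belongs to
$$\mathcal E=\{c:\ \operatorname{dist}(f(c)+u_\ell(c),\mathbb Z)\le2/Q\}.$$

By (T3) and maximal coupling, for fixed $s$ there are copies $C_0,\dots,C_{Q-1}$ of $C$ such that whp
$$C_a\equiv C+a\,m^sv\pmod{Qm^s\Lambda},\qquad 0\le a<Q.$$
This remains true if $s\to\infty$ slowly enough. Each pair $(C,C_a)$ is then a pair of $m$-twins, so $|f(C_a)-f(C)|\le1/Q$ whp.

Moreover, whp $\chi(C_a)\equiv\chi(C)+a\,m^s(i-j)\pmod Q$, and $m^s(i-j)$ is invertible modulo $Q$. So the numbers $u_\ell(C_a)$ fall one in each of the $Q$ intervals. On these events, $C_a\in\mathcal E$ forces $u_\ell(C_a)$ to lie within $3/Q$ of $-f(C)$ modulo 1. This can happen for at most 7 values of $a$.

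Taking expectations gives $Q\Pr(C\in\mathcal E)\le7+o(1)$. As $Q$ can be arbitrarily large, the two integer parts agree whp. □

### 4.5 Proof of Proposition 3

Let $\gamma=\varepsilon/(8H)$. Choose distinct primes $\ell_1,\dots,\ell_H>k$, and put $m_t=\ell_t\cdots\ell_H$ and $m_{H+1}=1$. We build the policy backward, for all $c\in\mathbb N^k$ at once. The induction hypothesis is that the functions $V_{t+1}(h,\cdot)$, $0\le h\le k$, are $m_{t+1}$-tame. It holds for $t=H$.

*Step 1: stage payoffs are tame in $c$.* Fix $b$ and $\pi$, and take $m_{t+1}$-twins. Log-continuity gives $P_t(x(C),\pi)\approx P_t(x(\bar c),\pi)$, and the same holds for $C'$. Proposition 4 then shows that (2) is $m_{t+1}$-tame. For (1), apply it to $(C-e_h,C'-e_h)$ along the indices where $\bar c_h\ge1$. Along the other indices, both payoffs vanish whp.

*Step 2: finitely many followers' rules suffice.* The stage payoffs are uniformly continuous in $\pi\in\Pi_\gamma$, uniformly over all $c$. To see this, take any deterministic sequences $c$, $\pi$, $\pi'$ with $\pi,\pi'\in\Pi_\gamma$ and $\pi'-\pi\to0$. All action probabilities are bounded below, so $P_t(x(c),\pi')\approx P_t(x(c),\pi)$. Proposition 4, applied to identical twins with $\Lambda=\{0\}$, shows that the differences of payoffs tend to 0.

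There is therefore a finite set $G\subset\Pi_\gamma$ with the following property. Each $\pi\in\Pi_\gamma$ has a neighbour $\pi'\in G$ with $\|\pi_h-\pi'_h\|_1\le\gamma/H$ for all $h$, whose stage payoffs are within $\gamma$ of those of $\pi$ for all $c$ and $b$. By Proposition 1(ii), for every $(c,b)$ some rule in $G$ has regrets at most $\gamma+2\gamma+\gamma=4\gamma$.

*Step 3: aggregation.* Let $f_1(c),\dots,f_J(c)$ list the payoffs (1) and (2), for all $b,h,a$ and all $\pi\in G$. Define the aggregate state
$$\kappa_t(c)=\big(\lfloor f_i(c)/\gamma+u_{\ell_t}(c)\rfloor\big)_{i\le J}.$$
It takes finitely many values, and each $f_i$ varies by at most $2\gamma$ on a class.

Choose a representative in each class. For each $b$, choose $\pi^b\in G$ with regrets at most $4\gamma$ at the representative. Then choose a best leader action there. Use this decision rule on the whole class. All its regrets are at most $8\gamma=\varepsilon/H$.

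*Step 4: the new values are tame.* By Step 1 and Proposition 5, each coordinate of $\kappa_t$ is $m_t$-tame. So is the indicator of each class. On each class, $V_t(h,\cdot)$ is a fixed linear combination of the $f_i$. Hence $V_t(h,\cdot)$ is $m_t$-tame, which completes the induction.

By Proposition 1(i), the policy is an $\varepsilon$-equilibrium for every $n$. □

### 4.6 An explicit aggregation for branching dynamics

The proof above gives no numerical bound. When every step can produce noise, it is enough to shift a regular grid by the checksum.

Call the dynamics *branching* if there is $\alpha>0$ such that, for all $t<H$, $h$ and $x$, at least two states $j$ satisfy $\max_ap_t(j|h,x,a)\ge\alpha$. The two successors may arise from chance or from different actions.

**Proposition 6** *Suppose that the dynamics is branching, and that the rewards and the vectors $p_t(\cdot|h,x,a)$ are $\lambda$-Lipschitz in $x$ for the $\ell_1$ norm, with $\lambda\ge1$. Let $K_t=\lceil70k\lambda H^3/\varepsilon\rceil^{H+1-t}$, and let $M\ge25kH^3/\varepsilon$ be prime. For all large $n$, the aggregation*
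$$\kappa_t(c)=\Big(\Big\lfloor\frac{K_tc_h}n+\frac{\chi(c)\bmod M}M\Big\rfloor\Big)_{h\le k}\tag{5}$$
*supports an $\varepsilon$-equilibrium with a deterministic leader. It has at most $(K_t+1)^k$ classes at time $t$.*

**Proof:** Let $\gamma=\varepsilon/(5H^2)$ and $g_t(x,u)=(\lfloor K_tx_h+u\rfloor)_h$ for $u\in[0,1)$. Starting from $v_{H+1}=0$, we construct functions $v_t(h,\cdot)$ on the simplex, $0\le h\le k$, that are $2HK_t$-Lipschitz.

Define *ideal* payoffs at $x$ by replacing the $T$-terms in (1) and (2) with $v_{t+1}(j,xP)$ and $v_{t+1}(0,xP)$. They are defined for all $h$, even if $x_h=0$. Their Lipschitz constant in $x$ is at most
$$(1+\lambda)+H\lambda+2HK_{t+1}(1+\lambda)\le7H\lambda K_{t+1}.$$
If $g_t(x,u)=g_t(x',u')$, then $\|x-x'\|_1\le2k/K_t$. So the ideal payoffs at $x$ and $x'$ differ by at most $\gamma$.

For each value $g$ of $g_t$, choose a point $x$ that attains it. For the ideal payoffs at $x$, choose rules $\pi^b\in\Pi_\gamma$ by Proposition 1(ii), and then a best leader action. This is the decision rule of $g$. Let $w_t(h,g)$ be the resulting ideal values, and put
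$$v_t(h,x)=\int_0^1w_t(h,g_t(x,u))\,du.$$
The set of $u$ with $g_t(x,u)\ne g_t(x',u)$ has measure at most $K_t\|x-x'\|_1$. So $v_t$ is $2HK_t$-Lipschitz, as required.

Now play these rules according to (5). Let $\delta_t$ be the largest error $|V_t(h,c)-w_t(h,\kappa_t(c))|$, over the leader and the occupied states, with $\delta_{H+1}=0$.

For $t<H$, let $D$ be the next count in (1) or (2), and let $y=xP$. By branching and (3), $\chi(D)\bmod M$ is uniform up to $o(1)$ in total variation. Also, $\|D/n-y\|_\infty<1/(2MK_{t+1})$ with probability $1-o(1)$. Both estimates are uniform in $c$ and $\pi\in\Pi_\gamma$.

On the latter event, $g_{t+1}(D/n,i/M)=g_{t+1}(y,i/M)$ for all $i$ outside a set of at most $k$ residues that depends only on $y$. Moreover, $g_{t+1}(y,\cdot)$ has at most $k$ jumps. So averaging over $u=i/M$ instead of integrating costs at most $2Hk/M$. The true and ideal payoffs at $x(c)$ thus differ by at most
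$$\delta_{t+1}+4Hk/M+o(1)\le\delta_{t+1}+\gamma.$$
At $t=H$ they coincide.

Passing to the chosen point of $\kappa_t(c)$ adds $\gamma$ to the error. Hence $\delta_t\le\delta_{t+1}+2\gamma\le2H\gamma$, and every regret is at most $\gamma+4H\gamma\le\varepsilon/H$. □

## 5 Dynamics with thresholds

### 5.1 A model in which no small aggregation exists

**Proposition 7** *For every $k\ge6$ there is a model with Lipschitz data, two follower actions and $H=5$, and there is $\varepsilon>0$, such that $N(n,\varepsilon)=\Omega(n^{(k-5)/2})$. Stochastic leader policies are allowed.*

The construction uses a threshold to switch all noise on or off. A later coordination game makes the leader's value sensitive to this switch, whichever equilibrium is selected. The leader's decision then has a jump that no checksum can remove.

Let $d=k-5$. The states are $1,\dots,d$, together with $\mathsf{sig}$, $\mathsf{up}$, $\mathsf{down}$, $\mathsf{on}$ and $\mathsf{off}$. Let $A^F=\{0,1\}$ and $A^L=\{0,\dots,d\}$, and put
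$$\omega=\frac1{30d},\quad\tau=2\omega,\quad\theta_b=3\omega b,\quad\xi=10^{-3}\omega,\quad\varepsilon=10^{-10}\omega^2,$$
$$g(x)=\sum_{i=1}^d(x_i-\tau)_+\,\big(\omega-|x_{\mathsf{sig}}-\theta_i|\big)_+\ \in[0,\omega].$$
Unless stated otherwise, followers stay where they are and rewards are zero.

- **Time 1.** A follower in a state $i\le d$ moves to $\mathsf{off}$ if it plays 0.
- **Time 2.** A follower in a state $i\le d$ receives $\frac1{4d}-\mathbf 1\{b=i\}$. A follower in $\mathsf{off}$ receives $a\theta_b$, and moves to $\mathsf{sig}$ if $a=1$. The leader pays $0.01$ if $b\ne0$.
- **Time 3.** A follower in $\mathsf{sig}$ receives $-x_{\mathsf{sig}}$. Followers in $\mathsf{up}$, $\mathsf{down}$ and $\mathsf{on}$ move to $\mathsf{on}$ with probabilities $g(x)$, $1-g(x)$ and 1, respectively. All remaining followers move to $\mathsf{off}$.
- **Time 4.** Every follower receives $\xi a(10x_{\mathsf{on}}-3)$. It moves to $\mathsf{on}$ if $a=1$, and to $\mathsf{off}$ otherwise.
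- **Time 5.** A follower in $\mathsf{on}$ receives $\xi x_{\mathsf{on}}$. The leader receives $x_{\mathsf{on}}$.

**Proof of Proposition 7:** Fix an $\varepsilon$-equilibrium with $n$ large. All $o(1)$ terms below are uniform over equilibria and over the states considered. Write $\pi_h$ for the probability of action 1. If action 1 has advantage $\alpha$ over action 0, Proposition 1(i) gives
$$(1-\pi_h)\,\alpha\le\varepsilon\qquad\text{and}\qquad-\pi_h\,\alpha\le\varepsilon.\tag{6}$$

*Step 1: the coordination game.* Consider time 4, with $z$ followers in $\mathsf{on}$ and the others in $\mathsf{off}$. Let $W(z)$ be the expected fraction playing 1, maximized over the leader's action. The leader's value lies in $[W(z)-\varepsilon,W(z)]$.

Put $y(z)=10z/n-2$. After a maximizing leader action, a follower in state $h$ has advantage
$$\xi\big(y(z)-1+W(z)+(1-\pi_h)/n\big).$$
Call $z$ *high* if $y(z)-1+W(z)>0.001$, *low* if this quantity is below $-0.001$, and *middle* otherwise. By (6), $W\ge0.999$ at high points and $W\le0.001$ at low points. All $z\le0.19n$ are low, and all $z\ge0.31n$ are high.

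*Step 2: a count that is sensitive to noise.* Let $B$ consist of the high points and of the middle points with $y(z)\le0.9$. On $B$ we have $W\ge0.099$. As in Riesz's rising sun lemma [10], let $z^*$ minimize $\sum_{i=0}^z(\mathbf 1_B(i)-\frac12)$ over $0\le z\le n$. Then $0.18n\le z^*\le0.31n$, $z^*\notin B$, and
$$|B\cap(z^*,z^*+s]|\ge s/2\qquad\text{for }1\le s\le n-z^*.$$

Let $m=\lfloor n/10\rfloor$. For a number $g\le\omega$, let $Z$ be the difference of two independent $\mathrm{Bin}(m,g)$ variables. Its law is symmetric and log-concave, so $\Pr(Z=s)$ is nonincreasing for $s\ge0$. Summation by parts gives
$$\Pr(Z\ge1,\ z^*+Z\in B)\ge\tfrac12\Pr(Z\ge1).$$
Since $\Pr(Z=0)=O((mg)^{-1/2})$, the right-hand side is at least $0.2$ once $mg$ exceeds an absolute constant.

If $z^*$ is low, then $W(z^*)\le0.001$, while $EW(z^*+Z)\ge0.2\times0.099$. If $z^*$ is middle, then $y(z^*)>0.9$, so $W(z^*)\le0.101$. In that case all points of $B$ to its right are high, and $EW(z^*+Z)\ge0.2\times0.999$. In both cases, for large $mg$,
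$$EW(z^*+Z)\ge W(z^*)+0.018.\tag{7}$$

*Step 3: the followers relay the leader's action.* Call a count *admissible* if
$$c_{\mathsf{up}}=c_{\mathsf{down}}=m,\qquad c_{\mathsf{on}}=z^*-m,\qquad c_{\mathsf{sig}}=0,\qquad\sum_{i\le d}c_i\le n/5.$$
Then $x_{\mathsf{off}}\ge0.39$. From an admissible count at time 2, the number of followers in $\mathsf{on}$ at time 4 is $z^*+Z$, where $g$ is evaluated at time 3.

After action $b$ at time 2, let $\mu=x_{\mathsf{off}}\pi_{\mathsf{off}}$ be the expected fraction moving to $\mathsf{sig}$. A follower's rewards at times 4 and 5 total at most $8\xi$ in absolute value. The advantage in state $\mathsf{off}$ is therefore within $16\xi+1/n\le\omega/8$ of $\theta_b-\mu$.

If $\mu\le\theta_b-\omega/4$, then $\pi_{\mathsf{off}}<1/2$ and the advantage is at least $\omega/8$. If $\mu\ge\theta_b+\omega/4$, then $\pi_{\mathsf{off}}\ge\omega/4$ and the advantage is at most $-\omega/8$. Both cases contradict (6). So $|\mu-\theta_b|<\omega/4$.

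With probability $1-o(1)$, we thus have $|x_{\mathsf{sig}}-\theta_b|\le\omega/2$ at time 3. On this event, $g=0$ if $b=0$ or $c_b\le\tau n$. If instead $b\ne0$ and $c_b\ge\tau n+\sqrt n$, then $mg=\Omega(\sqrt n)$.

*Step 4: the leader's decision jumps.* Up to an error $\varepsilon+o(1)$, the leader's payoff for action 0 at time 2 is $W(z^*)$. Its payoff for action $i\ge1$ is $W(z^*)-0.01$ if $c_i\le\tau n$. By (7), it is at least $W(z^*)+0.008$ if $c_i\ge\tau n+\sqrt n$. Both gaps exceed $0.005$ after the errors, so at every admissible count:

- (a) if $c_i\le\tau n$, the leader plays $i$ with probability at most $200\varepsilon$;
- (b) if some $c_i\ge\tau n+\sqrt n$, the leader plays 0 with probability at most $200\varepsilon$.

*Step 5: the followers must aim at the jump.* At time 1, take an admissible count with $2\tau n\le c_i\le3\tau n$ for all $i\le d$. There are $\Omega(n^d)$ such counts. Let $\pi$ be the followers' rule after leader action 0. The next count is admissible, and is determined by independent variables $X_i\sim\mathrm{Bin}(c_i,\pi_i)$.

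Let $\beta_i$ be the probability that the leader plays $i$ at time 2, given that a specified follower of state $i$ stays there. By Step 3, a follower in $\mathsf{off}$ at time 2 has a value of at most $\omega/4+1/n+8\xi$ in absolute value. So the advantage of staying is within $\omega/2$ of $\frac1{4d}-\beta_i=7.5\,\omega-\beta_i$.

Put $\rho=2+\omega^{-1/2}$, and suppose that $c_i\pi_i\le\tau n-\rho\sqrt n$. Chebyshev's inequality and (a) give $\beta_i\le\omega+200\varepsilon\le2\omega$. The advantage is then at least $5\omega$, while $\pi_i\le1/2$. This contradicts (6). Hence $c_i\pi_i>\tau n-\rho\sqrt n$ for all $i$, and in particular $\pi_i\ge1/4$.

By (6) again, the advantage is at least $-4\varepsilon$, so $\beta_i\le9\omega=0.3/d$. Conditioning on a specified follower staying multiplies the law of $X_i$ by $X_i/EX_i$. This changes it by at most $(EX_i)^{-1/2}=o(1)$ in total variation. Unconditionally, the leader therefore plays 0 with probability at least $0.7-o(1)$.

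If some $c_i\pi_i\ge\tau n+\rho\sqrt n$, Chebyshev's inequality and (b) would bound this probability by $2\omega$. We conclude that
$$|c_i\pi_i-\tau n|<\rho\sqrt n\quad\text{and}\quad\pi_i\ge1/4\qquad\text{for all }i\le d.$$
Two of these counts can thus share a rule only if $|c_i-c_i'|\le8\rho\sqrt n$ for all $i\le d$. Each rule serves $O(n^{d/2})$ counts, so $\Omega(n^{d/2})$ rules are needed. □

### 5.2 Sharpness of the exponent

The proof counts distinct followers' rules $\pi$, rather than complete decision rules. For this quantity and two follower actions, the exponent is optimal up to an additive $5/2$.

**Proposition 8** *Every model has an $\varepsilon$-equilibrium that uses $O(n^{k(|A^F|-1)/2})$ distinct followers' rules, over all $t$, $c$ and $b$.*

**Proof:** Let $\gamma=\varepsilon/(4H^2)$. The vectors $\sqrt{\pi_h}$ lie on the nonnegative part of a unit sphere, which has a $\gamma/\sqrt n$-net of size $O(n^{(|A^F|-1)/2})$. Proceed backward. For each $(c,b)$, take a rule with zero regrets and round it to the net. Then let the leader choose a best action.

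The laws of the action profile before and after rounding have Bhattacharyya coefficient at least $(1-\gamma^2/(2n))^n\ge1-\gamma^2/2$. Their total variation distance is therefore at most $\gamma$. So every regret is at most $4H\gamma=\varepsilon/H$. □

### 5.3 Connection with abstraction in stochastic games and mean field games

Definition 2 is an equilibrium version of policy-irrelevance abstraction in MDPs [8]. Sandholm and Singh [13] bound the regret of an abstraction in terms of its reward and transition errors, and [7] treats two-player zero-sum games. Finite partitions of a fixed game with a general state space are constructed in [16, 12]. These results do not give a size that is uniform in $n$, because the laws of the next count from two nearby proportions can become mutually singular as $n$ grows.

The closest model in the mean field literature is that of Cui et al. [3], who partition the simplex in a game with a major player. Their finite-population guarantee assumes an equilibrium within a class of equi-Lipschitz policies. They note that their discretized policies do not meet this assumption, and leave a guarantee for such policies open. In discrete time and without monotonicity, Höfer, Soner and Yılmaz [6] prove convergence of Markov perfect equilibria to a mean field limit for short horizons. Proposition 3 assumes no regularity of the equilibria, and holds for every horizon and population size.

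For one-shot anonymous games, Daskalakis and Papadimitriou [4] round mixed strategies to a grid independent of $n$. Their rounding may treat identical players differently. Proposition 7 shows that no such grid exists for substitutable policies in Lipschitz LF-MDPs, while Proposition 3 provides one under log-continuity.

Several ingredients of our construction are classical. Public signals, or exogenous noise in the state, convexify equilibrium payoffs in [9, 5]. Averaging nearby selections to obtain continuity goes back to Cellina [2], and random shifts of a quantizer are known as dither [14]. Modular sums give jointly controlled lotteries [1]. In our setting no signal is added to the game, and the policy remains a function of the current counts. Propositions 4 and 5 show that the counts contain enough randomness wherever it is needed.

Table 1 collects the results.

**Table 1.** Number of aggregate states for a fixed small $\varepsilon$. Lower bounds are worst-case.

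| Dynamics | Partition | Number of classes |
|---|---|---|
| Constant, $k=2$, deterministic leader | Equal intervals | $\Omega(\sqrt n)$ |
| Constant, $k=2$, deterministic leader | Any intervals | $\Omega(n^{1/4})$ |
| Log-continuous | Section 4.5 | $O(1)$, for all $n$ |
| Lipschitz and branching | Equation (5) | $O(k\lambda H^3/\varepsilon)^{kH}$, for large $n$ |
| Lipschitz, with thresholds | Any | $\Omega(n^{(k-5)/2})$ |

## 6 Case study

The model of Porcine Reproductive and Respiratory Syndrome in [11] has five states: $S$, $S_b$, $I$, $I_0$ and $I_C$. Where only one action is available, we duplicate it. We charge each farmer for its own herd, count the leader's reward per herd, and rescale the rewards. The leader's fixed cost then contributes a term proportional to $1/n$. This term is 1-tame and tends to zero, so the proofs of Propositions 3 and 6 cover it.

The infection probability $\beta_S$ is affine in the proportions. With the published parameters it lies in $[0.005,0.085]$. Each transition probability is thus either identically zero, or positive and continuous. By Proposition 3, the $\Theta(n^4)$ reduced states can be grouped into a bounded number of classes that support an $\varepsilon$-equilibrium.

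The dynamics is also branching. The states $S$, $I$ and $I_C$ have two successors through the farmer's choice, and $S_b$ and $I_0$ have two through chance. So the shifted grid (5) applies for large $n$. Its constants are far too large to give a useful bound at the population sizes of the experiments in [11].

## 7 Concluding remarks and future work

For fixed transition graphs and mass-action models, the number of aggregate states needed by an approximate equilibrium does not grow with the population. The classes we construct use the last digits of the counts as well as the first ones. Lipschitz continuity alone gives no such guarantee, because a threshold can switch off the noise that makes those digits random.

Some questions remain open. Proposition 3 is an existence result, and we have an explicit bound only for Lipschitz branching models. Log-continuity is sufficient and cannot be replaced with Lipschitz continuity, but we do not characterize all dynamics that allow bounded aggregation. Finally, we have not tested whether shifting the grid by a checksum improves the policies computed with small values of $K$.
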